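# ETH-Tight Treewidth Bounds for Argumentation with Collective Supports and for Non-Flat ABA

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines what tree decompositions can achieve for bipolar set-based argumentation frameworks (BSAFs) and for general, possibly non-flat, assumption-based argumentation (ABA). Let $k$ be the treewidth of the primal graph. On BSAFs, up to polynomial factors, we decide acceptance under admissible and complete semantics in time $2^{O(2^k/\sqrt k)}$. We decide skeptical preferred and credulous grounded (minimal complete) acceptance in time $2^{2^{O(2^k/\sqrt k)}}$. Under the Exponential Time Hypothesis (ETH), both bounds are optimal up to the hidden constant, although the problems lie on the first and second level of the polynomial hierarchy. One exponential disappears if no support is collective. For general ABA we obtain the same towers with $k^{(1+o(1))k}$ on top, and ETH excludes $k^{(1-\varepsilon)k}$. Finally, we consider BSAFs that split into parts of bounded size. There, skeptical preferred acceptance becomes double-exponential, while all other lower bounds for BSAFs persist.

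## 1 Introduction

Formal argumentation studies which viewpoints can be maintained in the face of conflicting information. In Dung's (1995) argumentation frameworks (AFs), a viewpoint is a set of arguments that is free of conflict and answers every attack. Assumption-based argumentation (ABA) applies the same idea to assumptions in a rule base (Bondarenko et al. 1997). In its general, non-flat form, assumptions can themselves be derived.

Several abstract formalisms lie between the two. SETAFs let arguments attack jointly (Nielsen and Parsons 2006). Bipolar AFs (BAFs) add supports, which can be given an ABA-style semantics (Ulbricht et al. 2024). Bipolar set-based frameworks (BSAFs) make both relations collective and capture general ABA (Berthold, Rapberger, and Ulbricht 2024).

Reasoning is intractable in all of these formalisms, so one tries to evaluate a framework piece by piece. Berthold, Blümel, Buraglio, and Rapberger (2026) took the first step for BSAFs. They split a framework along cuts that attacks cross in one direction and supports in the other. Their method recovers only some of the preferred and grounded extensions. As next goals they name less restricted cuts, dynamic programming, and the transfer to non-flat ABA.

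The standard measure for repeated decomposition along small, unrestricted cuts is treewidth. For AFs, its effect is well understood. Tasks on the first level of the polynomial hierarchy need time single-exponential in the treewidth, and skeptical preferred acceptance needs double-exponential time. Acceptance in BSAFs stays within the first two levels, so one might expect the same bounds.

We show that this expectation fails under ETH, and we identify the correct bounds. The cause is that defense is required only against *closed* attackers. With collective supports, this lets about $2^k/\sqrt k$ independent bits pass through $k$ arguments, none of which is accepted or defeated. With ABA rules, $k$ atoms carry about $k!$ bits.

The table gives the dependence on the primal treewidth $k$. The *extremal* tasks are skeptical preferred and credulous grounded acceptance. The *basic* tasks are the other six acceptance problems for admissible, complete, preferred and grounded semantics. All upper bounds are unconditional, and all lower bounds assume ETH.

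| | basic tasks | extremal tasks |
|---|---|---|
| BSAFs without collective supports | $2^{\Theta(k)}$ | $2^{2^{\Theta(k)}}$ |
| BSAFs | $2^{\Theta(2^k/\sqrt k)}$ | $2^{2^{\Theta(2^k/\sqrt k)}}$ |
| general ABA | $2^{k^{(1\pm o(1))k}}$ | $2^{2^{k^{(1\pm o(1))k}}}$ |

The paper makes three contributions.

- We give dynamic programming algorithms that achieve all bounds in the table. For ABA they work directly on the rules. *(Section 3)*
- We prove the matching lower bounds under ETH, already for pathwidth and for tails and rule bodies of size at most two. In particular, problems in $\Pi_2^P$ and $\Sigma_2^P$ require triple-exponential time in the treewidth. We know of no earlier natural decision problem on the second level with this property. *(Section 4)*
- We determine what splitting adds. On BSAFs that split into parts of bounded size, it removes one exponential from skeptical preferred acceptance. Under ETH, it improves none of the other bounds for BSAFs, even with parts of size two. *(Section 5)*

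Full proofs are given in the appendix.

## 2 Background

### 2.1 BSAFs and ABA

All frameworks are finite.

**Definition 1.** A *BSAF* is a triple $F=(A,R,S)$ with arguments $A$, attacks $R\subseteq 2^A\times A$ and supports $S\subseteq 2^A\times A$. A *link* $(T,h)\in R\cup S$ has *tail* $T$ and *head* $h$. A set $X\subseteq A$ is *closed* if $(T,h)\in S$ and $T\subseteq X$ imply $h\in X$. Its least closed superset is $cl(X)$. We put $X^+=\{h\mid (T,h)\in R,\ T\subseteq X\}$.

We write $(a,h)$ for $(\{a\},h)$. A BSAF is *simple* if every support has a tail of size at most one. Simple BSAFs include AFs, SETAFs and BAFs.

**Definition 2.** An *ABA framework (ABAF)* consists of a set of atoms, a set of rules $p\leftarrow p_1,\dots,p_l$ over these atoms, a subset $A$ of atoms called assumptions, and a contrary atom $\overline a$ for each $a\in A$. For $X\subseteq A$, let $Th(X)$ be the least superset of $X$ closed under the rules. The set $X$ is *closed* if $Th(X)\cap A=X$. We put $X^+=\{a\in A\mid \overline a\in Th(X)\}$.

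The semantics are defined in the same way for both formalisms. When we treat them together, we also refer to assumptions as arguments.

**Definition 3.** A set $E\subseteq A$ is *conflict-free* if $E\cap E^+=\emptyset$. It *defends* $a$ if every closed $X$ with $a\in X^+$ meets $E^+$. It is

- *admissible* if it is closed, conflict-free and defends its members;
- *complete* if it is admissible and contains all arguments it defends;
- *preferred* if it is $\subseteq$-maximal admissible;
- *grounded* if it is $\subseteq$-minimal complete.

For grounded semantics we follow Berthold et al. (2026); some other work uses the intersection of the complete extensions. In a BSAF, we say that $E$ *counters* an attack $(T,a)$ if $cl(T)\cap E^+\neq\emptyset$. Then $E$ defends $a$ iff it counters all attacks on $a$.

An argument is *credulously* accepted if some extension contains it. It is *skeptically* accepted if no extension omits it. We call skeptical preferred and credulous grounded acceptance the *extremal tasks*, and the other six problems the *basic tasks*. Credulous preferred and credulous admissible acceptance coincide, as do skeptical grounded and skeptical complete acceptance.

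In a BSAF, admissibility and completeness can be verified in polynomial time. Hence its basic tasks lie in NP or coNP, and its extremal tasks lie in $\Pi_2^P$ or $\Sigma_2^P$.

### 2.2 Treewidth

The *primal graph* of a BSAF joins two arguments if they occur in a common link. The primal graph of an ABAF joins two atoms if they occur in a common rule, or if one is the contrary of the other.

A *tree decomposition* is a tree whose nodes $t$ carry *bags* $B_t$ of vertices. Every vertex and edge lies in some bag, and the nodes containing a given vertex form a subtree. The *width* is $\max_t|B_t|-1$. The *treewidth* is the least possible width, and the *pathwidth* is the least width when the tree is a path. Throughout, $n$ is the input size and
$$\beta(k)=\binom{k}{\lfloor k/2\rfloor}=\Theta(2^k/\sqrt k).$$
Note that $\beta(k+1)\le 2\beta(k)$. We use the following published results.

- For a graph of treewidth $k$, an optimal decomposition can be computed in time $2^{O(k^3)}n^{O(1)}$ (Bodlaender 1996). One of width at most $2k+1$ can be computed in time $2^{O(k)}n^{O(1)}$ (Korhonen 2021).
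- A $j$-element set has at most $3^{\beta(j)}$ upward-closed families of subsets (Hansel 1966).
- Under ETH, 3-SAT with $\nu$ variables and $\mu$ clauses cannot be solved in time $2^{o(\nu+\mu)}$ (Impagliazzo, Paturi, and Zane 2001).

### 2.3 Splitting

Berthold et al. (2026) call a partition $(A_1,A_2)$ of a BSAF a *splitting* if every attack that meets both parts has its head in $A_2$, and every support that meets both parts has its head in $A_1$.

Define the *dependency graph* by drawing an arc $a\to h$ for each attack $(T,h)$ and $a\in T$, and an arc $h\to a$ for each support $(T,h)$ and $a\in T$. A partition is a splitting iff no arc leads from $A_2$ to $A_1$. We call the strongly connected components of this graph *blocks*. They are the parts that no splitting of the framework can divide.

## 3 Dynamic Programming over Supports and Rules

Fix a rooted tree decomposition of width $k$ with polynomially many nodes, each with at most two children. We *place* each link, rule and pair $\{a,\overline a\}$ at one node whose bag contains it. The following notion isolates the part of an algorithm that depends on the formalism.

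**Definition 4 (Local Description).** A *local description of size $M$* provides each node $t$ with at most $M$ *labels*, each with a *trace* contained in $B_t$, and with a *test* on the labels of $t$ and its children. Labels can be listed and tests evaluated in time $(Mn)^{O(1)}$. The tests require that traces of adjacent nodes agree on the intersection of their bags.

A *run* chooses one label per node so that all tests pass. The *described family* consists of the unions of the traces of the runs.

**Proposition 5.** *Let a family have a local description of size $M$. Whether some member contains, or omits, a given vertex can be decided in time $(Mn)^{O(1)}$. The same questions for the $\subseteq$-maximal or $\subseteq$-minimal members can be decided in time $2^{O(M)}n^{O(1)}$.*

For AFs, a label only has to record the status of each argument in the bag. With collective supports, this is not enough.

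**Example 6.** Let $H$ consist of four arguments. For each of the six pairs $P\subseteq H$, add arguments $b_P,y_P,r_P$, the support $(P,y_P)$, and the attacks $(b_P,y_P)$ and $(P,r_P)$. The set $H$ separates the $r_P$ from all $b_P$ and $y_P$.

Let $E$ be any set of arguments $b_P$. No member of $H$ lies in $E$ or $E^+$. However, $cl(P)=P\cup\{y_P\}$, so $E$ defends $r_P$ iff $b_P\in E$. Six independent bits cross four undecided arguments.

We therefore record which *subsets* of a separator have an attacked closure. This suffices because closure passes through separators.

**Lemma 7.** *Let $F$ be a BSAF with $A=V_1\cup V_2$, where each support lies within $V_1$ or within $V_2$. Let $Y=V_1\cap V_2$. Then every $X\subseteq V_1$ satisfies*
$$cl(X)\cap V_2=cl(cl(X)\cap Y)\cap V_2 .$$

The recorded families are upward-closed, which accounts for the factor $1/\sqrt k$ in our bounds.

**Proposition 8.** *The admissible sets and the complete extensions of a BSAF have local descriptions of size $2^{O(\beta(k))}$. For simple BSAFs, size $2^{O(k)}$ suffices.*

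In ABA, the attackers are not listed in the input. We first describe the theories of all closed sets, using the order in which atoms are derived. We then record which labels of this description occur in the theory of an unattacked closed set.

**Proposition 9.** *The admissible sets and the complete extensions of an ABAF have local descriptions of size $2^{k^{(1+o(1))k}}$.*

Together, these statements give the upper bounds.

**Theorem 10.** *On frameworks of treewidth $k$, every basic task can be solved in time $2^{\gamma(k)}n^{O(1)}$ and every extremal task in time $2^{2^{\gamma(k)}}n^{O(1)}$, where*

1. *$\gamma(k)=O(k)$ for simple BSAFs;*
2. *$\gamma(k)=O(2^k/\sqrt k)$ for BSAFs;*
3. *$\gamma(k)=k^{(1+o(1))k}$ for ABAFs.*

## 4 Lower Bounds for Supports and Rules

In Example 6, the defense of $r_P$ depends on the acceptance of a distant argument $b_P$. We first treat such dependencies as a primitive and encode satisfiability with them. We then show how little width each formalism needs to implement them.

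### 4.1 Wired Frameworks

**Definition 11 (Wired Framework).** A *wired framework* is a pair $(F,W)$ of a BSAF $F=(A,R,S)$ and a set $W\subseteq A\times A$. A *wire* $(b,r)\in W$ has *sender* $b$ and *receiver* $r$.

A set $E$ *defends* $a$ in $(F,W)$ if it defends $a$ in $F$ and contains the sender of every wire into $a$. Closed and conflict-free sets are those of $F$. The four semantics are then defined as in Definition 3.

We call $(F,W)$ *thin* if all tails have size at most one, and deleting at most nine arguments from the primal graph of $F$ leaves components of at most nine vertices. Wires are not edges of this graph. We call $(F,W)$ *one-way* if no receiver is a sender or reaches a sender in the dependency graph of $F$.

A *guard from $X$ to $a$* is a fresh argument that attacks itself and $a$, and is attacked by each member of $X$. Its purpose is to make the defense of $a$ require some member of $X$.

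Let $\varphi$ be a formula with $\nu$ variables and $\mu\geq1$ clauses, each an ordered triple of literals. By at most doubling $\nu$, we may identify the literals with the strings in $\{0,1\}^d$, where $d\ge1$. We identify an assignment with its set of true literals. Each of the following three frameworks has the literals as arguments, with mutual attacks between complementary literals.

**The framework $G_1$.** Add an argument $q$ and the support $(\emptyset,q)$. For each clause $C=(\ell_1,\ell_2,\ell_3)$, add arguments $C_1,C_2,C_3$, the wires $(\ell_i,C_i)$, and a guard from $\{C_1,C_2,C_3\}$ to $q$.

This framework may use every literal as a sender. For the extremal tasks, it is enough to transmit the name of a single clause, because maximality or minimality quantifies over all names. We use *address arguments* $b_{i,j,v}$ for $1\le i\le3$, $1\le j\le d$ and $v\in\{0,1\}$. For a literal $\ell$ and a triple $\tau=(\ell_1,\ell_2,\ell_3)$, let
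$$Ad_i(\ell)=\{b_{i,j,\ell[j]}\mid 1\le j\le d\},\qquad Ad(\tau)=\bigcup_{i=1}^{3}Ad_i(\ell_i).$$

**The framework $G_2$.** Add:

- the address arguments, with mutual attacks between $b_{i,j,0}$ and $b_{i,j,1}$;
- an argument $e$, with a wire from $e$ to every address argument;
- each clause $C$ as an argument, with wires from all of $Ad(C)$;
- for each $i$ and $\ell$, an argument $f_{i,\ell}$ attacked by $\ell$, with wires from all of $Ad_i(\ell)$;
- four guards to $e$: one from the set of clauses, and one from $\{f_{i,\ell}\mid \ell\text{ a literal}\}$ for each $i$.

Accepting $e$ amounts to exhibiting a falsified clause.

**The framework $G_3$.** Add:

- the address arguments, with a guard from $\{b\}$ to $b$ for each address argument $b$;
- an argument $g$, the support $(\emptyset,g)$, and guards to $g$ from each pair $\{x,\neg x\}$ and each pair $\{b_{i,j,0},b_{i,j,1}\}$;
- for each $i$ and $\ell$, a *witness* argument $t_{i,\ell}$ attacked by the complement of $\ell$, with wires from all of $Ad_i(\ell)$;
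- each triple $\tau$ of literals that is not a clause as a further witness, with wires from all of $Ad(\tau)$;
- an argument $q$, a guard from the set of witnesses to $q$, and a support $(q,b)$ for each address argument $b$.

This is a saturation encoding in the style of Eiter and Gottlob (1995). An address that does not name a falsified clause triggers $q$, which forces all address arguments into the extension.

**Proposition 12.** *The frameworks $G_1,G_2,G_3$ are thin and computable in polynomial time. Moreover:*

1. *$G_1$ has at most $2\nu$ senders. It has a complete extension if $\varphi$ is satisfiable, and no admissible set otherwise.*
2. *$G_2$ has at most $6d+1$ senders. Some preferred extension omits $e$ iff $\varphi$ is satisfiable.*
3. *$G_3$ has at most $6d$ senders. Some grounded extension contains $q$ iff $\varphi$ is satisfiable.*

*The frameworks $G_1$ and $G_3$ are one-way, and their underlying BSAFs have blocks of size at most two.*

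### 4.2 Implementing Wires

Let $(F,W)$ be thin with at most $N$ senders. We give three ways to replace the wires. Each adds a fresh argument $*$ that attacks every new argument, including itself. It plays the role of the dummy argument $*_0$ of Berthold et al. (2026) and keeps the new arguments out of all extensions.

**By attacks.** For each sender $b$, add an argument $y_b$ and the attack $(b,y_b)$. For each wire $(b,r)$, add the attack $(y_b,r)$. We call the set of all $y_b$ the *hub*.

**By collective supports.** Let $\eta\ge2$ be least with $\beta(\eta)\ge N$, and let $p=\lfloor\eta/2\rfloor$. The hub consists of $\eta$ new arguments. Give each sender $b$ its own $p$-element subset $H_b=\{c_{b,1},\dots,c_{b,p}\}$ of the hub.

For each sender $b$, add arguments $y_{b,1},\dots,y_{b,p}$, the attack $(b,y_{b,p})$, and the supports
$$(c_{b,1},\,y_{b,1}),\qquad(\{y_{b,i-1},c_{b,i}\},\,y_{b,i})\quad(2\le i\le p).$$
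For each wire $w=(b,r)$, add an argument $x_w$, the attack $(x_w,r)$, and the supports $(x_w,c)$ for all $c\in H_b$.

**By rules.** Here a sender is identified by the order in which the hub is derived. Let $p\geq 1$ be least with $(p!)^2\ge N$. The hub consists of two disjoint sets $U,V$ of $p$ atoms each. Give each sender $b$ its own pair of enumerations $(u_{b,1},\dots,u_{b,p})$ of $U$ and $(v_{b,1},\dots,v_{b,p})$ of $V$.

The assumptions are the arguments of $F$ and the new assumptions $*$, $\bot$, $y_{b,0}$ for each sender $b$, and $x_{w,0}$ for each wire $w$. Each has a fresh contrary. An attack $(T,h)$ becomes the rule $\overline h\leftarrow T$, including the attacks by $*$. A support $(T,h)$ becomes $h\leftarrow T$. For each sender $b$, each wire $w=(b,r)$ and $1\le i\le p$, add
$$\begin{aligned}
\overline{y_{b,0}}&\leftarrow b, & y_{b,i}&\leftarrow y_{b,i-1},\,u_{b,i}, & v_{b,i}&\leftarrow y_{b,i},\\
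u_{b,i}&\leftarrow x_{w,i-1}, & x_{w,i}&\leftarrow x_{w,i-1},\,v_{b,i}, & \overline r&\leftarrow x_{w,p}.
\end{aligned}$$

It remains to stop an attacker from mixing several senders or wires. Add the fact $\overline\bot\leftarrow$. Arrange the assumptions $y_{b,0}$ in one list and the assumptions $x_{w,0}$ in another. For each list $z_1,\dots,z_l$, take fresh atoms $\kappa_1,\dots,\kappa_l$ and add
$$\kappa_j\leftarrow z_j\quad(j\geq1),\qquad \kappa_j\leftarrow\kappa_{j-1},\qquad \bot\leftarrow\kappa_{j-1},z_j\quad(j\ge2).$$
A closed set with two members of one list contains $\bot$, so every set attacks it.

**Example 13.** Let $p=2$, and let a wire follow the order $u_1,v_1,u_2,v_2$. Together with its own sender assumption, it derives these atoms in turn and attacks its receiver. Now combine it with a sender that follows $u_1,v_2,u_2,v_1$. The wire derives $u_1$, and the sender answers with $v_2$. The wire then waits for $v_1$ while the sender waits for $u_2$, so no attack arises.

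**Proposition 14.** *Let $(F,W)$ be thin with at most $N$ senders. Each of the three implementations has the same admissible, complete, preferred and grounded extensions as $(F,W)$. In time polynomial in $N$ and the size of $(F,W)$, they can be computed with path decompositions of width at most $N+O(1)$, $\eta+O(1)$ and $2p+O(1)$, respectively.*

*If $(F,W)$ is one-way, each block of the implementation by collective supports is a block of $F$ or a singleton.*

Combining the encodings with the implementations shows that Theorem 10 is optimal.

**Theorem 15.** *Assume ETH. No basic task can be solved in time $2^{\gamma(k)}n^{O(1)}$, and no extremal task in time $2^{2^{\gamma(k)}}n^{O(1)}$, where*

1. *$\gamma(k)=o(k)$ for simple BSAFs;*
2. *$\gamma(k)=o(2^k/\sqrt k)$ for BSAFs;*
3. *$\gamma(k)=k^{(1-\varepsilon)k}$, with any fixed $\varepsilon>0$, for ABAFs.*

*This holds even if $k$ is the width of a given path decomposition and all tails and rule bodies have at most two elements.*

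The theorem also limits solvers that work by translation.

**Corollary 16.** *Assume ETH. No polynomial-time many-one reduction from credulous admissible acceptance in BSAFs to SAT, or to a basic task on simple BSAFs, maps treewidth $k$ to primal treewidth $o(2^k/\sqrt k)$.*

## 5 Combining Splitting and Dynamic Programming

Tree decompositions exploit the size of a cut, whereas splitting exploits its direction. One may hope that the two together avoid the bounds of Section 4. For seven of the eight tasks, they do not.

**Theorem 17.** *Assume ETH. For the basic tasks and for credulous grounded acceptance, the lower bounds of Theorem 15(2) hold for BSAFs whose blocks have size at most two.*

Skeptical preferred acceptance is different. We first recall why preferred extensions cannot be computed one part after the other.

**Example 18** (Berthold et al. 2026)**.** Consider the attack $(d,c)$ and the support $(\{a,b\},c)$, with the splitting $(\{a,c,d\},\{b\})$. The set $\{b,d\}$ is preferred. Its restriction $\{d\}$ is not preferred in the first part, where $a$ can be added.

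Nevertheless, maximality can be *verified* one block at a time, provided each enlargement is tested in the whole framework.

**Proposition 19.** *An admissible set $E$ of a BSAF is preferred iff there are no block $K$ and set $X$ with $E\cap K\subsetneq X\subseteq K$ such that $E\cup X$ is admissible.*

Each such test needs only a short summary of $E$. Adding these summaries to the labels gives a local description of the preferred extensions themselves, which avoids the expensive half of Proposition 5.

**Theorem 20.** *Consider skeptical preferred acceptance on BSAFs of treewidth $k$ whose blocks have size at most $s$.*

1. *It can be decided in time $2^{s\cdot2^{O(k)}}n^{O(1)}$. For each fixed $s$, it can be decided in time $2^{O(2^k/\sqrt k)}n^{O(1)}$.*
2. *Under ETH, it cannot be decided in time $2^{s^{1-\varepsilon}\cdot2^{O(k)}}n^{O(1)}$ for any $\varepsilon>0$. For $s=2$, it cannot be decided in time $2^{o(2^k/\sqrt k)}n^{O(1)}$.*

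## 6 Related Work

**Decomposition in argumentation.** Baumann (2011) introduced splitting for AFs. Buraglio, Dvořák, and Woltran (2026) treat SETAFs and flat ABA, with a parameterized variant for stable semantics. Berthold et al. (2026) treat BSAFs, and our blocks are derived from their cuts.

Dynamic programming on tree decompositions has been developed for AFs (Dvořák, Pichler, and Woltran 2012), SETAFs (Dvořák, König, and Woltran 2022) and flat ABA (Popescu and Wallner 2023). Proposition 5 abstracts the usual treatment of maximality in this line of work. For the intractable tasks on AFs, lower bounds as in the first row of our table are known (Fichte, Hecher, and Meier 2019). We include that row as a baseline. Fichte et al. (2021) encode AFs into SAT with a linear increase in treewidth. By Corollary 16, this cannot be done for BSAFs in polynomial time unless ETH fails.

**High lower bounds for treewidth.** For quantified Boolean formulas, the height of the tower equals the number of quantifier blocks (Fichte, Hecher, and Pfandler 2020). Marx and Mitsou (2016) prove double- and triple-exponential bounds for choosability problems on the second and third level, respectively. Focke et al. (2024) obtain tight bounds of the form $2^{2^{\Theta(k\log k)}}$ for $\Sigma_2^P$-complete problems.

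The closest work is by Foucaud et al. (2024), who prove double-exponential bounds for problems in NP. We borrow their idea of naming objects by incomparable subsets of a small separator. Addressing clauses in binary is also an established technique (Lampis and Mitsou 2017). Our triple-exponential bounds arise because closure lets the two compressions be composed without an additional quantifier. Derivation orders on bags are familiar from normal logic programs, for which Hecher (2022) proves a tight bound of $2^{\Theta(k\log k)}$.

## 7 Conclusion

Assuming ETH, we have determined how acceptance in BSAFs and general ABA depends on primal treewidth under admissible, complete, preferred and grounded semantics. Allowing two arguments to support a third adds one exponential to every task. Passing from BSAFs to ABA rules leaves the height of the tower unchanged and raises its top from $2^k/\sqrt k$ to roughly $k^k$. Splitting a BSAF into bounded parts saves one exponential for exactly one of the eight tasks.

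Two questions remain open. For ABA, we determine the top of the tower only up to a factor $k^{o(k)}$. Also, our lower bounds rely on the canonical notion of defense against closed sets. It would be useful to know whether the revised semantics of Berthold, Rapberger, and Ulbricht (2024) admit faster algorithms.

## A Omitted Proofs of Section 3

If $Z$ is the union of the traces of a run, then the trace at $t$ is $Z\cap B_t$. This holds because adjacent traces agree and the nodes containing a vertex are connected.

We use one device repeatedly. A *flag* is a bit shared by the nodes of a subtree. It must equal the disjunction of certain conditions, one per node of the subtree, each readable from that node's label. To enforce this, every node of the subtree stores a second bit: the disjunction of its own condition and the second bits of its children in the subtree. At the top of the subtree, the two bits must agree. A flag for a vertex uses the subtree of nodes containing that vertex.

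**Proof of Proposition 5.** For the first claim, discard the labels whose traces contradict the query. Then compute bottom-up which labels extend to a run on the subtree below them.

For the second claim, consider maximal members. Let $\rho$ be a run on the subtree below $t$, and let $Z_\rho$ be the union of its traces. Its *type* is $(\lambda,\Lambda,\Lambda')$, where

- $\lambda$ is its label at $t$;
- $\Lambda$ is the set of labels at $t$ of runs $\rho'$ on this subtree with $Z_{\rho'}\supseteq Z_\rho$;
- $\Lambda'$ is defined likewise with $Z_{\rho'}\supsetneq Z_\rho$.

A label lies in $\Lambda$ iff its trace includes that of $\lambda$ and it passes the test with some labels from the children's sets $\Lambda$. It lies in $\Lambda'$ iff, in addition, the inclusion of traces is strict or one of those labels can be chosen from a child's set $\Lambda'$. Thus the type is computable from $\lambda$ and the types at the children.

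There are at most $M4^M$ types. We compute bottom-up all types of runs $\rho$ that respect the query, leaving the runs $\rho'$ unrestricted. At the root, $Z_\rho$ is maximal iff $\Lambda'=\emptyset$. For minimal members, reverse the inclusions. ∎

**Proof of Lemma 7.** Let $C=cl(X)$ and $C'=cl(C\cap Y)$. Then $C'\subseteq C$ and $C'\cap Y=C\cap Y$. Hence $Z=(C\cap V_1)\cup(C'\cap V_2)$ agrees with $C$ on $V_1$ and with $C'$ on $V_2$. Each support lies within one side, so $Z$ is closed. Since $X\subseteq Z$, we get $C\subseteq Z$, and therefore $C\cap V_2=C'\cap V_2$. ∎

**Proof of Proposition 8.** For adjacent nodes $t,u$, let $V_{tu}$ be the union of the bags on $u$'s side of the edge $tu$. For $E\subseteq A$, define the upward-closed family
$$\mathcal U_{tu}=\{X\subseteq B_t\cap B_u\mid cl(X)\cap V_{tu}\cap E^+\ne\emptyset\}.$$
Let $X\subseteq B_u$, and let $v$ be a neighbor of $u$. Lemma 7 with $V_1=V_{vu}$ and $V_2=V_{uv}$ shows that $cl(X)$ meets $V_{uv}\cap E^+$ iff $cl(X)\cap B_u\cap B_v\in\mathcal U_{uv}$. Let $v$ range over the neighbors of $u$. For $X\subseteq B_t\cap B_u$ we obtain
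$$X\in\mathcal U_{tu}\iff cl(X)\cap B_u\cap E^+\neq\emptyset\ \text{ or }\ \exists v\ne t:\ cl(X)\cap B_u\cap B_v\in\mathcal U_{uv}.\tag{1}$$
For $X\subseteq B_u$ we obtain
$$cl(X)\cap E^+\ne\emptyset\iff cl(X)\cap B_u\cap E^+\neq\emptyset\ \text{ or }\ \exists v:\ cl(X)\cap B_u\cap B_v\in\mathcal U_{uv}.\tag{2}$$
The operator $cl$ does not depend on $E$ and is computable in polynomial time.

A label at $u$ consists of:

1. the trace $E\cap B_u$;
2. for each $a\in B_u$, a flag stating that some attack on $a$ has its tail in $E$;
3. upward-closed candidates for $\mathcal U_{uv}$ and $\mathcal U_{vu}$, for each neighbor $v$;
4. for each $a\in B_u$, a flag stating that some attack on $a$ is not countered.

Each attack is inspected at the node where it is placed, using (2) for item 4. The tests require that neighbors store the same candidates for their common edge and that (1) holds.

In any run, item 2 gives $E^+\cap B_u$. By induction on the number of nodes on $u$'s side of $tu$, equation (1) forces each candidate to equal $\mathcal U_{tu}$. Hence item 4 identifies exactly the undefended arguments. Conversely, for every $E$, the true values pass these tests.

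We add tests that every placed support is respected and that every member of the trace is unattacked and defended. For complete semantics, we also test that every defended argument of the bag is in the trace. This describes the required family.

A label holds $O(k)$ bits and at most six upward-closed families. Hansel's bound gives $2^{O(\beta(k))}$ labels. The families can be listed recursively, since an upward-closed family on $j$ elements is a nested pair of such families on $j-1$ elements.

If $F$ is simple, then $cl(X)=cl(\emptyset)\cup\bigcup_{x\in X}cl(\{x\})$. So $\mathcal U_{tu}$ consists either of all subsets of $B_t\cap B_u$ or of those that meet one fixed subset. Allowing only such candidates leaves $2^{O(k)}$ labels. ∎

**Proof of Proposition 9.** *Inner description.* A set $Z$ of atoms equals $Th(X)$ for a closed $X$ iff

- (a) $Z$ is closed under the rules, and
- (b) $Z$ has a linear order in which every non-assumption is the head of a rule whose body consists of earlier members of $Z$.

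For necessity, order $Th(X)$ by the stage of derivation. For sufficiency, put $X=Z\cap A$. Then (a) gives $Th(X)\subseteq Z$, and (b) gives $Z\subseteq Th(X)$.

An *inner label* at $t$ consists of the trace $Z\cap B_t$, a linear order on it, and a flag for each non-assumption $p\in B_t$. The flag states that some rule with head $p$ lies in the trace of the node where it is placed, with its body before $p$. The tests require that placed rules are respected, that adjacent orders agree on common atoms, and that each non-assumption in a trace has a true flag.

Two linear orders that agree on their common elements extend to a linear order on their union. If we add the bags from the root downwards, each new bag meets the earlier ones only within its parent's bag. Thus the orders of a run extend to one order on $Z$. It follows that the inner runs describe exactly the sets satisfying (a) and (b). The number of inner labels per node is at most $m=(k+1)!\,2^{O(k)}$.

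*Outer description.* An outer label at $t$ contains an inner label, so that a run determines $Th(E)$ for a closed set $E$. Its trace is $E\cap B_t$. For each assumption $a\in B_t$, it has a flag for $a\in E^+$, checked where $\{a,\overline a\}$ is placed.

Call an inner label at $t$ *safe* if its trace avoids $E^+$. This can be read from the flags. The outer label also contains two sets $\mathit{Down}_t$ and $\mathit{All}_t$ of inner labels, subject to these tests:

- $\mathit{Down}_t$ consists of the safe labels that pass the inner test at $t$ with some labels from the children's sets $\mathit{Down}$.
- At the root, $\mathit{All}_t=\mathit{Down}_t$.
- For a child $c$ of $t$, the set $\mathit{All}_c$ consists of the labels in $\mathit{Down}_c$ that pass the inner test at $t$ with some label from $\mathit{All}_t$ and, if $c$ has a sibling $c'$, some label from $\mathit{Down}_{c'}$.

These conditions have a unique solution. By induction upwards, $\mathit{Down}_t$ holds the labels that extend to a safe inner run below $t$. By induction downwards, $\mathit{All}_t$ holds those that occur in a safe inner run on the whole tree.

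Safe inner runs describe the theories of the closed sets that avoid $E^+$. Hence, if $\{a,\overline a\}$ is placed at $t$, then $E$ defends $a$ iff no label in $\mathit{All}_t$ has $\overline a$ in its trace. Conflict-freeness, self-defense and completeness can now be tested locally. There are at most $m\cdot4^{k+1}\cdot4^m\le2^{k^{(1+o(1))k}}$ outer labels. ∎

**Proof of Theorem 10.** Compute a decomposition with Korhonen's algorithm in case 1 and with Bodlaender's algorithm otherwise. Propositions 8 and 9 give local descriptions of the admissible sets and of the complete extensions. Up to complementation, a basic task asks whether some member of one of these families contains or omits an argument. An extremal task asks this for maximal or minimal members. Now apply Proposition 5. ∎

## B Omitted Proofs of Section 4

**Proof of Proposition 12.** The running time and the numbers of senders are immediate. For thinness, delete $q$ from $G_1$, delete $e$ and its four guards from $G_2$, and delete $g$, $q$ and the guard of $q$ from $G_3$. The remaining components have at most 4, 8 and 9 vertices, respectively.

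In the dependency graphs underlying $G_1$ and $G_3$, no receiver is a sender, and arcs from receivers lead only to guards of $q$ and then to $q$. Note that the support $(q,b)$ gives the arc $b\to q$. Thus both frameworks are one-way. Their only non-singleton blocks are the pairs of complementary literals and the pairs formed by an address argument and its own guard.

In all three frameworks, the tail of each attack is a single argument $x$ with $cl(\{x\})=\{x\}\cup cl(\emptyset)$. A closed, conflict-free set $E$ includes $cl(\emptyset)$, so it counters this attack iff $x\in E^+$.

Consider a guard from $X$ to $a$. It does not belong to such an $E$, and its attack on $a$ is countered iff $E$ meets $X$. Moreover, $E$ does not defend the guard. If $E$ meets $X$, then a member of $E$ attacks the guard. Otherwise, its self-attack is not countered.

*(1)* An admissible set contains $q$. For each clause it therefore contains some $C_i$, and hence the literal $\ell_i$. Its literals are consistent, so $\varphi$ is satisfiable. Conversely, let $\alpha$ be a model. Then $\alpha$, together with $q$ and all $C_i$ whose sender lies in $\alpha$, is complete.

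*(2)* Let $E$ be admissible with $e\in E$. By the guards, $E$ contains a clause $C=(\ell_1,\ell_2,\ell_3)$ and some $f_{i,\ell'_i}$ for each $i$. It then includes both $Ad_i(\ell_i)$ and $Ad_i(\ell_i')$, so conflict-freeness gives $\ell'_i=\ell_i$. To defend $f_{i,\ell_i}$, it must contain the complement of $\ell_i$. Thus $E$ includes no model of $\varphi$.

Every assignment is admissible and so lies in a preferred extension. If $\varphi$ has a model, such a preferred extension omits $e$.

Now let $\varphi$ be unsatisfiable, and let $E$ be admissible with $e\notin E$. By the wires, $E$ contains no address argument, and therefore no clause and no $f_{i,\ell}$. So $E\subseteq\alpha$ for some assignment $\alpha$. Let $C=(\ell_1,\ell_2,\ell_3)$ be a clause falsified by $\alpha$. Then
$$\alpha\cup Ad(C)\cup\{C,f_{1,\ell_1},f_{2,\ell_2},f_{3,\ell_3},e\}$$
is an admissible proper superset of $E$. Hence $E$ is not preferred.

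*(3)* A complete extension contains $g$. Its literals thus form an assignment $\alpha$, and its set $P$ of address arguments includes $Ad(\tau)$ for at least one triple $\tau$. Its witnesses are exactly the defended ones, namely
$$Wit(\alpha,P)=\{t_{i,\ell}\mid\ell\in\alpha,\ Ad_i(\ell)\subseteq P\}\cup\{\tau\mid \tau\text{ is not a clause},\ Ad(\tau)\subseteq P\}.$$
It contains $q$ iff this set is nonempty.

For any such $\alpha$ and $P$, let $E(\alpha,P)$ be the set just specified. It is conflict-free, and if it is closed, it defends exactly its own members. Here we use that an address argument is defended iff it is present. Let $P_{\rm all}$ be the set of all address arguments. Then $E(\alpha,P)$ is complete iff $Wit(\alpha,P)=\emptyset$ or $P=P_{\rm all}$.

Suppose $\alpha$ is a model and $Ad(\tau)\subseteq P$. Either $\tau$ is not a clause or it contains a literal of $\alpha$. In both cases $Wit(\alpha,P)\ne\emptyset$. So $E(\alpha,P_{\rm all})$ is the only complete extension with assignment $\alpha$, and it contains $q$. Extensions with different assignments are incomparable, so it is grounded.

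Suppose $\alpha$ falsifies a clause $C$. Then $Wit(\alpha,Ad(C))=\emptyset$, so $E(\alpha,Ad(C))$ is complete. It is a proper subset of $E(\alpha,P_{\rm all})$, the only complete extension with assignment $\alpha$ that contains $q$. Thus no grounded extension with assignment $\alpha$ contains $q$. ∎

**Lemma 21.** *In the implementation by rules, let $X$ be closed with $\bot\notin X$, and let $w=(b,r)$ be a wire. Then $x_{w,p}\in Th(X)$ iff $x_{w,0}\in X$ and $y_{b,0}\in X$.*

*Proof.* If both assumptions are present, the rules derive $u_{b,1},y_{b,1},v_{b,1},x_{w,1},u_{b,2},\dots,x_{w,p}$ in this order.

Conversely, let $x_{w,p}\in Th(X)$. Since $X$ is closed, an atom of a chain is derivable only if the first atom of that chain is in $X$. Hence $x_{w,0}\in X$. An atom of $V$ is needed as well, so $y_{b',0}\in X$ for some sender $b'$. As $\bot\notin X$, these are the only members of the two lists in $X$.

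Suppose $b'\neq b$, and let $i$ be least with $(u_{b,i},v_{b,i})\ne(u_{b',i},v_{b',i})$. The two chains advance to $x_{w,i-1}$ and $y_{b',i-1}$. At this point, the hub atoms they yield are $u_{b,1},\dots,u_{b,i}$ and $v_{b,1},\dots,v_{b,i-1}$. The wire needs $v_{b,i}$ next, and the sender needs $u_{b',i}$.

- *Case 1: $u_{b',i}\neq u_{b,i}$.* The enumerations agree before $i$ and have no repetitions. So neither needed atom is available, and both chains stop.
- *Case 2: $u_{b',i}=u_{b,i}$.* The sender derives $y_{b',i}$ and $v_{b',i}\ne v_{b,i}$. The wire still lacks $v_{b,i}$. If $i<p$, the sender lacks $u_{b',i+1}$. Again both chains stop.

In both cases $x_{w,i}\notin Th(X)$, a contradiction. ∎

**Proof of Proposition 14.** *Extensions.* Let $A$ be the argument set of $F$, and let $cl$ be the closure in $F$. In each implementation, a subset of $A$ is closed iff it is closed in $F$. A closed subset of $A$ attacks the same members of $A$ as in $F$.

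The set $\{*\}\cup cl(\emptyset)$ is closed and attacks every new argument. No closed, conflict-free set attacks it, since such a set includes $cl(\emptyset)$ and omits $*$. So no closed, conflict-free set defends a new argument.

It remains to show that a closed, conflict-free $E\subseteq A$ defends the same members of $A$ in the implementation as in $(F,W)$. The admissible and complete sets then coincide, and so do their maximal and minimal members.

In the first two implementations, tails of old attacks keep their closures, so we only inspect the new attacks on $A$. In the first, the closure of $\{y_b\}$ is $\{y_b\}\cup cl(\emptyset)$, which $E$ attacks iff $b\in E$.

In the second, let $w=(b,r)$. The closure of $\{x_w\}$ meets $A$ in $cl(\emptyset)$ and meets the hub in $H_b$. It contains $y_{b',p}$ iff $H_{b'}\subseteq H_b$, that is, iff $b'=b$. The new arguments attacked by $E$ are exactly the $y_{b',p}$ with $b'\in E$. So $E$ counters $(x_w,r)$ iff $b\in E$.

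For the third implementation, first suppose that $E$ does not defend $a\in A$ in $(F,W)$. If it fails to do so in $F$, the same closed attacker works in the ABAF. Otherwise there is a wire $w=(b,a)$ with $b\notin E$. Then $cl(\emptyset)\cup\{x_{w,0},y_{b,0}\}$ is closed and avoids $E^+$. It attacks $a$ by Lemma 21.

Conversely, let $X$ be closed in the ABAF, avoid $E^+$, and derive $\overline a$. Then $\bot\notin X$. If the last rule of the derivation comes from an attack of $F$, then $X\cap A$ is a closed attacker of $a$ in $F$ that avoids $E^+$. Otherwise the last rule is $\overline a\leftarrow x_{w,p}$ for a wire $w=(b,a)$. Lemma 21 gives $y_{b,0}\in X$, so $b\notin E$. In both cases $E$ does not defend $a$ in $(F,W)$.

*Width.* Put the hub, $*$, and the deleted arguments from the definition of thinness into every bag. For the ABAF, also put $\bot$ into every bag, and accompany each assumption by its contrary.

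Go through the remaining components of $F$ one at a time. While a component is in the bag, traverse the new chains or single arguments attached to its senders and incoming wires. Take them one after another, keeping two consecutive elements at a time. Treat the chains attached to deleted arguments in the same way.

For the ABAF, order the two lists as their members are visited. For each list, keep the two most recent atoms $\kappa_j$ in the bag, introducing $\kappa_j$ together with $z_j$. Every link or rule now lies in a bag, and every vertex occupies an interval of bags. Each bag has $O(1)$ elements outside the hub.

*Blocks.* In the implementation by collective supports, only its own loop enters $*$. Apart from arcs leaving $*$, the new arcs have the forms
$$b\to y_{b,p},\qquad y_{b,i}\to y_{b,i-1},\qquad y_{b,i}\to c_{b,i},\qquad c\to x_w,\qquad x_w\to r .$$
They form no cycle among new arguments. They leave $A$ only at senders and return only at receivers. A cycle that uses them would therefore contain a path in $F$ from a receiver to a sender. If $(F,W)$ is one-way, there is no such path. ∎

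**Proof of Theorem 15.** We may assume that $\gamma$ is nondecreasing and that $\varepsilon<1$. Implement a thin framework with at most $N$ senders in the relevant class, and let $k$ be the width bound from Proposition 14. All tails and bodies have size at most two. We claim that $\gamma(k)=o(N)$ as $N\to\infty$.

1. For simple BSAFs, $k=N+O(1)$.
2. For BSAFs, minimality of $\eta$ gives $\beta(\eta)\le2N$. Since $k=\eta+O(1)$, we have $\beta(k)=O(N)$.
3. For ABAFs, minimality of $p$ gives $((p-1)!)^2<N$. Since $k=2p+O(1)$, Stirling's formula yields $k\log k\le(1+o(1))\log N$. Hence $\gamma(k)\le N^{1-\varepsilon+o(1)}$.

For a basic task, use $G_1$ with $N=2\nu$. Under each of the four semantics, an extension exists iff $\varphi$ is satisfiable. Every extension contains $q$ and omits all guards. So a credulous query for $q$, or a skeptical query for a guard, decides $\varphi$. The supposed algorithm would take time $2^{o(\nu)}$.

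For an extremal task, use $G_2$ or $G_3$ with $N=6d+1=O(\log\nu)$. The supposed algorithm would take time $2^{2^{o(\log\nu)}}\nu^{O(1)}\le2^{o(\nu)}$. Both conclusions contradict ETH. ∎

**Proof of Corollary 16.** Both targets can be solved in time $2^{O(k')}n^{O(1)}$ at primal treewidth $k'$. For SAT this is standard, and for simple BSAFs it is Theorem 10(1). Composing with the reduction would contradict Theorem 15(2). ∎

## C Omitted Proofs of Section 5

**Proof of Theorem 17.** For these tasks, the proof of Theorem 15 uses only $G_1$ and $G_3$. By Propositions 12 and 14, their implementations by collective supports have blocks of size at most two. ∎

For the remaining proofs, order the blocks as $K_1,K_2,\dots$ so that no arc leads to an earlier block. Put $A_{\le i}=K_1\cup\dots\cup K_i$. Then:

- (A) An attack with head in $A_{\le i}$ has its tail in $A_{\le i}$.
- (B) A support whose tail meets $A_{\le i}$ has its head in $A_{\le i}$.
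- (C) If $T\subseteq A_{\le i}$, then $cl(T)\subseteq A_{\le i}\cup cl(\emptyset)$.

The first two statements restate the order. The third holds because $A_{\le i}\cup cl(\emptyset)$ is closed by (B).

**Proof of Proposition 19.** A preferred extension has no such enlargement. Conversely, let $E'\supsetneq E$ be admissible. Let $K_i$ be the first block on which the two sets differ, and put $X=E'\cap K_i$. The set $E\cup X$ lies within $E'$, so it is conflict-free. It agrees with $E'$ on $A_{\le i}$.

Let $(T,h)$ be a support with $T\subseteq E\cup X$. If $T\subseteq E$, then $h\in E$. Otherwise $T$ meets $K_i$, and (B) gives $h\in E'\cap A_{\le i}$. So $E\cup X$ is closed.

The members of $E$ remain defended. For an attack $(T,a)$ with $a\in X$, the set $E'$ attacks some $c\in cl(T)$. Since $E'$ is closed and conflict-free, $c\notin cl(\emptyset)$. By (A) and (C), $c\in A_{\le i}$. By (A) again, the attack of $E'$ on $c$ has its tail in $E'\cap A_{\le i}\subseteq E\cup X$. Thus $E\cup X$ is admissible. ∎

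**Proof of Theorem 20.** *(1)* Let $E$ be admissible, and let $K=K_i$ be a block. The *summary* of $E$ at $K$ consists of $E\cap K$ and the following records:

- $\mathrm{att}(T\cap K,h)$, for each attack $(T,h)$ with $h\in K$ and $T\setminus K\subseteq E$;
- $\mathrm{sup}(T\cap K,h)$, for each support $(T,h)$ with $h\in K$ and $T\setminus K\subseteq E$;
- $\mathrm{bad}(T\cap K)$, for each link $(T,h)$ with $T\cap K\neq\emptyset$, $T\setminus K\subseteq E$ and $h\notin K$ that is an attack with $h\in E$ or a support with $h\notin E$;
- $\mathrm{open}(cl(T)\cap K,h)$, for each attack $(T,h)$ with $h\in K$ that $E$ does not counter.

**Claim 1.** *For $E\cap K\subsetneq X\subseteq K$, the summary determines whether $E\cup X$ is admissible.*

Let $D$ be the set of all $h$ with a record $\mathrm{att}(Z,h)$ such that $Z\subseteq X$. Then $D=(E\cup X)^+\cap K$. Links that avoid $K$ cause no violation, because $E$ is closed and conflict-free. Hence $E\cup X$ is closed and conflict-free iff the following hold:

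- $X\cap D=\emptyset$;
- no record $\mathrm{bad}(Z)$ has $Z\subseteq X$;
- each record $\mathrm{sup}(Z,h)$ with $Z\subseteq X$ has $h\in X$.

Assume that they hold. The members of $E$ remain defended, so only attacks $(T,h)$ with $h\in X$ that $E$ does not counter matter. Suppose $E\cup X$ attacks some $c\in cl(T)$. Then $c\notin cl(\emptyset)$, so $c\in A_{\le i}$ by (A) and (C). As $c\notin E^+$, the tail of the attack on $c$ meets $K$. By (A), $c\notin A_{\le i-1}$, and thus $c\in K$. Therefore $E\cup X$ defends itself iff each record $\mathrm{open}(Z,h)$ with $h\in X$ satisfies $Z\cap D\neq\emptyset$. ◇

The record that a link may contribute does not depend on $E$; only its presence does. We call these the *potential records* of $K$. They can be listed in polynomial time.

**Claim 2.** *There are $O(s\cdot\min\{2^s,(k+1)4^k\})$ potential records of $K$.*

The first bound is immediate. For the second, we use the standard closure under lowest common ancestors. For each member of $K$, mark one node containing it, and close the marked set under lowest common ancestors. At most $2s$ nodes are marked. Deleting them leaves at most $6s$ components. Each component is adjacent to at most one marked node above it and one below it.

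A *region* is a marked node or one of these components. For a marked node, let $Y$ be its bag. For a component, let $Y$ be the union of the bags of the adjacent marked nodes. Then $|Y|\le2k+2$.

Let $V_1$ be the union of $Y$ and the bags in the region. Let $V_2$ be the union of $Y$ and all other bags. Then $V_1\cap V_2=Y$ and $K\subseteq V_2$. A link $(T,h)$ placed in the region satisfies $(T\cup\{h\})\cap K\subseteq Y$. By Lemma 7, the set $cl(T)\cap K$ is determined by $cl(T)\cap Y$. So each of the $O(s)$ regions contributes $O((k+1)4^k)$ potential records. ◇

A block is connected in the primal graph, so the nodes whose bags meet $K$ form a subtree. Every link that can contribute a record is placed in this subtree.

Extend the description of the admissible sets from Proposition 8 by flags on this subtree: one for the membership in $E$ of each argument of $K$, and one for each potential record. Their conditions can be read from the trace and from (2). At the top of the subtree, try all of the at most $2^s$ sets $X$ using Claim 1, and reject if one gives an admissible enlargement. By Proposition 19, doing this for all blocks describes exactly the preferred extensions.

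A bag meets at most $k+1$ blocks. We may therefore take a size bound $M\ge 2^s$ with
$$\log M=O\big(\beta(k)+(k+1)\,s\cdot\min\{2^s,(k+1)4^k\}\big).$$
This is at most $s\cdot2^{O(k)}$, and it is $O(\beta(k))$ for fixed $s$. The first half of Proposition 5 gives both running times.

*(2)* We may assume $\varepsilon<1$. Implement $G_2$ by collective supports. The result has $O((\nu+\mu)\log\nu)$ arguments, which bounds $s$. Its treewidth is $O(\log\log\nu)$. Hence $s^{1-\varepsilon}2^{O(k)}=o(\nu+\mu)$, and the first running time would contradict ETH.

For $s=2$, implement $G_1$ by collective supports. Its blocks have size at most two, and $\beta(k)=O(\nu)$. A guard is skeptically accepted under preferred semantics iff $\varphi$ is unsatisfiable. The second running time would thus decide $\varphi$ in time $2^{o(\nu)}$, again contradicting ETH. ∎
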